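\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{korr}[theo]{Corollary}
\newtheorem{remarks}[theo]{Remarks}
\newtheorem{lem}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OG}{\overline{G}}
\newcommand{\ve}{\varepsilon}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\proofof}[1]{\medskip\noindent\textsc{Proof of #1}\ }
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}\ }

\begin{document}

\centerline{\bf\Large Exact Coupling of Maxima of Contracted}
\vskip .15cm
\centerline{\bf\Large Stationary Gaussian Sequences}
\vskip .5cm
\begin{center}
Claude\\
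Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: We consider a standard stationary Gaussian sequence whose correlation function $\rho$ satisfies Berman's condition, and multiply its terms by iid bounded non-negative factors that are independent of it and not identically zero. We prove that the running maxima can be coupled to coincide, from some time on, with those of an iid sequence with the same marginal law if and only if $\sum_n\rho^2(n)(\ln n)^3/n<\infty$. If the series diverges, the two sequences of maxima have mutually singular laws. The criterion is the same for all laws of the factors, and it includes the uncontracted case. We also show that the almost sure limit theorem for the maxima holds if $\rho(n)\ln n\,\ln\ln\ln n\to0$, and that it can fail if this product is only bounded.

\section{Introduction and Main Result}

Let $\hat X_n,n\ge1$ be independent $N(0,1)$ random variables. Their linearly normalised maxima converge in law to the Gumbel distribution $\Lambda(x)=\exp(-e^{-x})$ (see e.g., Leadbetter et al.\ (1983)), and this property survives a random contraction of the sample. Throughout, $S,S_n,n\ge1$ are iid random variables in $[0,1]$, independent of the Gaussian sequence under consideration, whose distribution function $F$ has upper endpoint 1. The case $S\equiv1$ is allowed. Let $G$ be the distribution function of $S\hat X_1$ and put $\hat M_n^*=\max_{i\le n}S_i\hat X_i$. By Theorem 1.1 in Hashorva and Weng (2013),
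\begin{equation}\label{gumbel}
\lim_{n\to\infty}\PP(\hat M_n^*\le a_nx+b_n)=\Lambda(x),\qquad a_n=(2\ln n)^{-1/2},\quad b_n=G^{-1}(1-1/n).
\end{equation}

Now let $X_n,n\ge1$ be a standard stationary Gaussian sequence (ssGs), that is, a stationary Gaussian sequence with $N(0,1)$ marginals. Write $\rho(i-k)=\E(X_iX_k)$ and $M_n^*=\max_{i\le n}S_iX_i$. For $S\equiv1$, Berman (1964) proved that $M_n^*$ also satisfies \eqref{gumbel} if
\begin{equation}\label{berman}
\lim_{n\to\infty}\rho(n)\ln n=0.
\end{equation}
Hashorva and Weng (2013) treated contractions whose tail at 1 lies between two regularly varying functions. They obtained the Gumbel limit under the modified condition
\begin{equation}\label{modified}
\lim_{n\to\infty}\rho(n)(\ln n)^{1+\Delta}=0,
\end{equation}
with $\Delta$ depending on $F$, and an almost sure limit theorem under a similar condition. Related point process limits are given in Hashorva et al.\ (2013) and, for subordinated sequences, in Bai and D\"uker (2025). For laws of iterated logarithm type see Mittal and Ylvisaker (1976).

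Each of these results says that one feature of the maxima is unaffected by the dependence. We ask when this is true of all asymptotic features at once, in the sense that the two sequences can be defined on one probability space with
\begin{equation}\label{coupling}
M_n^*=\hat M_n^*\quad\text{for all large }n,\text{ almost surely.}
\end{equation}
Invariance principles of this type, formulated for records and with $S\equiv1$, are due to Haiman (1987) and to Haiman and Puri (1993), who also treat upper order statistics. To the best of our knowledge they have been available only for sequences with short memory, and no matching necessary condition was known. For other results on Gaussian records see Falk et al.\ (2020). Our main result answers the question for all sequences satisfying Berman's condition.

\begin{theo}\label{main}
Let $X_n,n\ge1$ be a ssGs satisfying \eqref{berman}, let $S$ be any contraction as above, and set
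\[
\mathcal S(\rho)=\sum_{n=2}^\infty\frac{\rho^2(n)(\ln n)^3}{n}.
\]
i) If $\mathcal S(\rho)<\infty$, then $(X_n)$ and $(\hat X_n)$ can be defined on one probability space, with common factors $(S_n)$, so that \eqref{coupling} holds.\\
ii) If $\mathcal S(\rho)=\infty$, then for every $N$ the laws of $(M_n^*)_{n\ge N}$ and $(\hat M_n^*)_{n\ge N}$ are mutually singular. In particular, under any coupling, almost surely $M_n^*\ne\hat M_n^*$ for infinitely many $n$.
\end{theo}

Section 2 discusses the criterion, applies it to records, and determines the sharp rate of decay of $\rho$ for the almost sure limit theorem. All proofs are in Section 3.

\section{Discussion and Extensions}

The series $\mathcal S(\rho)$ has a simple heuristic origin. In an iid sample the index $i$ is a record with probability $1/i$. A small correlation multiplies the probability of values of record height at both $i$ and $j$ by about $1+2\rho(j-i)\sqrt{\ln i\ln j}$. The squared Hilbert--Schmidt norm of this perturbation is of the order $\sum_{i<j}\rho^2(j-i)\ln i\ln j/(ij)$, which is finite exactly when $\mathcal S(\rho)$ is. Theorem \ref{main} is thus a dichotomy in the spirit of Kakutani (1948). The normal comparison lemma is linear in $|\rho|$ and concerns only special events, so it plays an auxiliary role here. Our main tool is the Hellinger distance between suitably randomised observations of the maxima.

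By P\'olya's criterion, $\rho(n)=(\ln(e+|n|))^{-\tau}$ is a correlation function for each $\tau>0$. Berman's condition holds for $\tau>1$. The coupling \eqref{coupling} exists for $\tau>2$, whereas for $1<\tau\le2$ a single trajectory of the maxima reveals the dependence with certainty. Likewise, \eqref{modified} implies \eqref{coupling} for every $F$ if $\Delta>1$. It does not if $\Delta=1$, as one sees from a convex $\rho(n)\sim(\ln n)^{-2}(\ln\ln n)^{-1/2}$. Part i) covers every polynomial rate of decay, and hence fractional Gaussian noise with any Hurst index in $(0,1)$. It requires neither strong mixing nor a spectral density.

Almost sure tail properties of iid maxima pass to $M_n^*$ through \eqref{coupling}. For instance, let $\mathcal N_n=\#\{2\le k\le n:M_k^*>M_{k-1}^*\}$ be the number of records.

\begin{korr}\label{records}
If \eqref{berman} holds and $\mathcal S(\rho)<\infty$, then $(\mathcal N_n-\ln n)/\sqrt{\ln n}$ converges in law to $N(0,1)$, and
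\[
\limsup_{n\to\infty}\frac{\pm(\mathcal N_n-\ln n)}{\sqrt{2\ln n\,\ln\ln\ln n}}=1\quad\text{almost surely.}
\]
\end{korr}

Some strong laws persist well inside the singular regime. Consider the almost sure limit theorem
\begin{equation}\label{aslt}
\lim_{n\to\infty}\frac1{\ln n}\sum_{k=2}^n\frac1k\,\I(M_k^*\le a_kx+b_k)=\Lambda(x)\quad\text{almost surely.}
\end{equation}
For $S\equiv1$, Cs\'aki and Gonchigdanzan (2002) proved it under the condition $\rho(n)\ln n(\ln\ln n)^{1+\epsilon}=O(1)$ for some $\epsilon>0$. Theorem 2.1 in Hashorva and Weng (2013) has an additional factor $(\ln n)^\Delta$. The sharp rate involves a triple logarithm.

\begin{theo}\label{thaslt}
Let $S$ be any contraction as in Section 1.\\
i) If the ssGs satisfies $\rho(n)\ln n\,\ln\ln\ln n\to0$, then \eqref{aslt} holds for every $x\in\R$.\\
ii) There is a ssGs with $\rho(n)\ln n\,\ln\ln\ln n=O(1)$ for which \eqref{aslt} fails for some $x$. In particular, Berman's condition does not imply \eqref{aslt}.
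\end{theo}

\begin{remarks}
i) The Gumbel limit for $M_n^*$ holds under \eqref{berman} for every $F$. This is a routine consequence of normal comparison with unequal levels (compare H\"usler (1983)) and is contained in \eqref{compare} below. The critical orders of $\rho(n)$ for the weak limit (see Mittal and Ylvisaker (1975) for $S\equiv1$), for \eqref{aslt} and for \eqref{coupling} are therefore all different.\\
ii) We make no claim about unbounded factors, or about sequences that violate \eqref{berman}.
\end{remarks}

\section{Proofs of the Main Results}

We use the same coordinates $(S_i,X_i)$ for both models and write $Y_i=S_iX_i$. Under $\PP$ the $X_i$ have correlation function $\rho$, and under $\QQ$ they are independent. Expectations refer to $\PP$ unless indicated. Auxiliary variables are independent of the coordinates and have the same law under $\PP$ and $\QQ$. Condition \eqref{berman} is always in force, and $C,c$ denote positive constants depending only on $\rho$ and $F$. Since $\rho(n)\to0$, the spectral measure has no atoms. Hence all finite covariance matrices are invertible and $\rho^*=\sup_{k\ge1}|\rho(k)|<1$.

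Under both measures, almost surely for all large $n$,
\begin{equation}\label{rough}
\max_{i\le n}X_i\le1.01\sqrt{2\ln n},\qquad \max_{i\le n,\ S_i>0.9}Y_i\ge0.8\sqrt{2\ln n}.
\end{equation}
The first bound follows from the Borel--Cantelli lemma. For the second, choose $d$ with $|\rho(k)|\le0.01$ for $k\ge d$, and condition on the factors. The multiples $i$ of $d$ with $S_i>0.9$ have positive density. By the Sudakov--Fernique inequality and Gaussian concentration, the maximum of $X_i$ over such $i\le2^m$ is below $0.9\sqrt{2\ln2^m}$ with probability at most $e^{-cm}$ for large $m$, and this is summable.

By \eqref{rough}, replacing $S_i$ by $\max(S_i,1/2)$ changes only finitely many maxima. It also replaces $\OG=1-G$ by an asymptotically equivalent tail, and the original factors can be recovered by independent randomisation. \emph{We therefore assume from now on that $S\ge1/2$.} Then $G$ is continuous and strictly increasing.

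Set
\[
J_m=\{2^m,\dots,2^{m+1}-1\},\qquad u_m=\sqrt{2m\ln2},\qquad r_m=2^{-m}\sum_{0\le k<2^{m+1}}\rho^2(k).
\]
Then $m^2r_m\to0$, and $\mathcal S(\rho)<\infty$ if and only if $\sum_m m^3r_m<\infty$. Call $z$ an \emph{$m$-level} if $1/m\le2^m\OG(z)\le m$. The proof of Theorem 1.1 in Hashorva and Weng (2013) shows that $\OG(u+y/u)\sim e^{-y}\OG(u)$ and $G^{-1}(1-1/t)\sim\sqrt{2\ln t}$. Thus, as $m\to\infty$, uniformly over $m$-levels $z$ and bounded $y$,
\begin{equation}\label{mda}
z\sim u_m,\qquad \OG(z+y/u_m)\sim e^{-y}\OG(z).
\end{equation}
Fix $\gamma\in(0,1/50)$ with $1+4\gamma<2/(1+\rho^*)$. For $j\in J_n$, an index $i<j$ is \emph{near} $j$ if $j-i\le2^{\gamma n}$, and \emph{far} otherwise. Near indices lie in $J_{n-1}\cup J_n$. By \eqref{berman},
\[
\delta=\delta_\ell:=\sup\{n|\rho(k)|:\ n\ge\ell,\ k>2^{\gamma n}\}\to0,\qquad\ell\to\infty.
\]

The first lemma is a classical property of non-negative positive definite functions, going back to Wiener. It spares us any regularity assumption on $\rho$.

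\begin{lem}\label{wiener}
If $I$ is an interval of at most $2^{m+1}$ integers, then $\sum_{k\in I}\rho^2(k)\le4\cdot2^mr_m$. Consequently $r_n\le4r_m$ for $n\ge m$, and $r_m\le Cm^{-4}$ if $\mathcal S(\rho)<\infty$.
\end{lem}

\proofof{Lemma \ref{wiener}} The sequence $(X_i^2-1)/\sqrt2$ has covariance function $\rho^2$. Apply the Cauchy--Schwarz inequality to its sums over two intervals of length $L=2^{m+1}$ that differ by a shift $d$. This gives
\[
\frac L2\sum_{|k|\le L/2}\rho^2(d+k)\le\sum_{|k|<L}(L-|k|)\rho^2(d+k)\le\sum_{|k|<L}(L-|k|)\rho^2(k)\le2L\,2^mr_m .
\]
The second claim follows by splitting $[0,2^{n+1})$ into intervals of length $L$. The third follows from $r_m\sum_{k\le m}k^3\le4\sum_kk^3r_k$. \QED

\begin{lem}\label{pairs}
Let $m\le m'$ with $m$ large, let $z$ be an $m$-level and $z'$ an $m'$-level, and let $i\ne k$. Then
\begin{equation}\label{two}
\PP(Y_i>z,Y_k>z')\le
\begin{cases}2^{-(1+3\gamma)m}&\text{always},\\ C\,\OG(z)\OG(z')&\text{if }m'|\rho(i-k)|\le1.\end{cases}
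\end{equation}
If $I$ is an interval of at most $2^m$ indices and $\theta=2^m\OG(z)$, then
\begin{equation}\label{compare}
\Bigl|\PP\bigl(\max_{i\in I}Y_i\le z\bigr)-G(z)^{|I|}\Bigr|\le C\theta^2m\sqrt{r_m}+C2^{-2\gamma m}.
\end{equation}
\end{lem}

\proofof{Lemma \ref{pairs}} Condition on the factors and apply the normal comparison lemma (Leadbetter et al.\ (1983), Theorem 4.2.1). Each pair with correlation $r$ contributes at most $C\Gamma(r)$ to the difference from the independent case, where
\[
\Gamma(r)=|r|\,\E\exp\Bigl(-\frac{(z/S_1)^2+(z'/S_2)^2}{2(1+|r|)}\Bigr).
\]
By \eqref{mda} and the choice of $\gamma$, $\Gamma(r)\le2^{-(1+4\gamma)m}$ for $|r|\le\rho^*$. Let $\varphi$ be the $N(0,1)$ density. Since $S\ge1/2$, Mills' ratio gives $\E\varphi(z/S)\le Cu_m\OG(z)$. Hence, for $m'|r|\le1$,
\[
\Gamma(r)\le C|r|\,\E\varphi(z/S)\,\E\varphi(z'/S)\le Cm'|r|\,\OG(z)\OG(z').
\]
This proves \eqref{two}. For \eqref{compare}, use the first bound for lags up to $2^{\gamma m}$ and the second for the other lags, and note that $\sum_{k<2^m}|\rho(k)|\le2^m\sqrt{r_m}$. \QED

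Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. We use the following standard facts. For probability measures, $\|\mu-\nu\|\le H(\mu,\nu)$, and $H$ does not increase under a Markov kernel. The function $(\sqrt a-\sqrt b)^2$ is jointly convex. If, for two laws of a finite sequence, the conditional laws of the $i$th term satisfy $H^2\le\epsilon_i$ for every past that is possible under both, then the joint laws satisfy $H^2\le\sum_i\epsilon_i$. Finally,
\begin{equation}\label{bern}
(\sqrt{1-p'}-\sqrt{1-p})^2\le8(\sqrt{p'}-\sqrt p)^2,\qquad p\in[0,1/2],\ p'\in[0,1].
\end{equation}
The next lemma is a special case of results of Kabanov et al.\ (1986). We include the short proof.

\begin{lem}\label{hell}
Let $P,Q$ be equivalent laws of a finite sequence. Let $H_j^2$ be the squared Hellinger distance between the conditional laws of the $j$th term given the preceding ones, and put $\mathcal H=\sum_jH_j^2$. Along any sequence of such pairs, $\|P-Q\|\to0$ if and only if $\mathcal H\to0$ in $P$-probability.
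\end{lem}

\proofof{Lemma \ref{hell}} Let $L_j$ be the density $dQ/dP$ on the first $j$ terms and $A_j=\prod_{i\le j}(1-H_i^2/2)$, with terminal values $L$ and $A$. Then $\sqrt{L_j}/A_j$ is a $P$-martingale with mean 1. If $\|P-Q\|\to0$, then $L\to1$ in probability and $E_P[\sqrt L(1/A-1)]=1-E_P\sqrt L\to0$. Hence $\mathcal H\le-2\ln A\to0$ in probability.

Conversely, let $\eta\in(0,1)$ and let $\tau$ be the largest $j\ge0$ with $\sum_{i\le j}H_i^2\le\eta$. This is a stopping time, because $H_{j+1}$ depends only on the first $j$ terms. As $A_\tau\ge1-\eta/2$, we have $E_P\sqrt{L_\tau}\ge1-\eta/2$. So the stopped laws satisfy $H^2\le\eta$, and $\|P-Q\|\le\sqrt\eta+P(\mathcal H>\eta)$. \QED

\proofof{Theorem \ref{main} i)} Let $W=\bigcup_{\ell<m\le\ell'}J_m$. All indices are taken in $W$, and $o(1)$ refers to $\ell\to\infty$, uniformly in $\ell'$.

\step{Step 1: a noisy censored sample.}
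Let $e_i$ be iid with density $f(t)=\cos^2(\pi t/2)$, $|t|\le1$. For $i\in J_m$ put $v_i=u_m$ and $Z_i=Y_i+e_i/v_i$. Define $t_m$ by $2^m\OG(t_m)=\ln^2m$. Recursively in $m$, define a threshold $B_m$, a set $R$ of revealed indices and observations $O_i$, $i\in J_m$, by
\begin{gather*}
B_m=\max\bigl(\{t_m\}\cup\{Z_k-1/v_k:\ k\in R,\ k<2^{m-1}\}\bigr),\\
R\cap J_m=\{i\in J_m:Z_i>B_m-1/u_m\},\qquad O_i=\bigl(S_i,\max(Z_i,B_m-1/u_m)\bigr).
\end{gather*}
The threshold $B_m$ is a function of the earlier observations and is non-decreasing in $m$. For $i\in J_m$,
\begin{equation}\label{reveal}
i\in R\ \Rightarrow\ Y_i>B_m-2/u_m,\qquad
i\notin R\ \Rightarrow\ Y_i\le B_m\le\max\bigl(\{t_m\}\cup\{Y_k:k\in R,\ k<i\}\bigr).
\end{equation}
Considering revealed and unrevealed indices of $J_{m-2}$ separately, we also get
\begin{equation}\label{Blow}
B_m\ge\max_{i\in J_{m-2}}Y_i-3/u_m,\qquad m\ge\ell+3.
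\end{equation}
Put $\beta_m=\max(t_m,\max_{J_{m-2}}Y_i)-7/u_m$ for $m\ge\ell+3$, and $\beta_m=t_m-7/u_m$ for $m=\ell+1,\ell+2$. Let
\[
\theta_m=2^m\OG(\beta_m),\qquad N_m=\#\{i\in J_m:Y_i>\beta_m\}.
\]
By \eqref{mda}, $\theta_m\le C\ln^2m$. For $m\ge\ell+3$ we also have $\theta_m\le C2^{m-2}\OG(\max_{J_{m-2}}Y_i)$. So \eqref{compare} and $r_m\le Cm^{-4}$ give $\PP(\theta_m>\theta)\le e^{-c\theta}+Cm^{-1/2}$ for $1\le\theta\le C\ln^2m$. By \eqref{two}, for such $\theta$ the number of exceedances in $J_m$ of the level $z$ with $2^m\OG(z)=\theta$ has $L^2$-norm at most $C\theta$. Splitting according to the dyadic size of $\theta_m$ and using H\"older's inequality, we obtain for $m\ge\ell+3$
\begin{equation}\label{moments}
\|\theta_m\|_3\le C,\qquad \|N_m\|_{3/2}\le C+C\sum_{k\ge0:\ 2^k\le C\ln^2m}2^k\,\PP(\theta_m>2^k)^{1/6}\le C.
\end{equation}
For $m=\ell+1,\ell+2$ both norms are at most $C\ln^2m$.

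\step{Step 2: the laws of $O=(O_i)_{i\in W}$ under $\PP$ and $\QQ$ are at distance $o(1)$.}
These laws are equivalent, so by Lemma \ref{hell} it suffices to show that $\E\sum_jH_j^2=o(1)$. Fix $j\in J_n$ and write $\omega=(O_i)_{i<j}$. The vector
\begin{equation}\label{shift}
X_i^x=X_i+\rho(j-i)(x-X_j),\qquad i<j,
\end{equation}
has the conditional law of $(X_i)_{i<j}$ given $X_j=x$. Let $k(X,\omega)$ be the conditional density of $\omega$ given the Gaussian coordinates, with respect to a fixed dominating measure $d\omega$. Put $q(\omega)=\E k(X,\omega)$ and $q_x(\omega)=\E k(X^x,\omega)$.

Given $\omega$, the pair $(S_j,X_j)$ has the law $\mu(ds,dx)=F(ds)\varphi(x)dx$ under $\QQ$, and it has the density $q_x/q$ with respect to $\mu$ under $\PP$. Outside the set $\mathcal D(\omega)=\{(s,x):sx>B_n-2/u_n\}$ the observation $O_j$ does not depend on $x$. Applying \eqref{bern} for each $s$, we get $H_j^2\le9\int_{\mathcal D(\omega)}(\sqrt{q_x/q}-1)^2d\mu$. By joint convexity,
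\begin{equation}\label{Hj}
\E H_j^2\le9\,\E\iint\I_{\mathcal D(\omega)}(s,x)\Bigl(\sqrt{k(X^x,\omega)}-\sqrt{k(X,\omega)}\Bigr)^2d\omega\,d\mu .
\end{equation}
The part where $|x|>2u_n$ or $|X_j|>2u_n$ is at most $C2^{-4n}$. On the remaining part, $Y_i^x=S_iX_i^x$ satisfies
\[
u_n|Y_i^x-Y_i|\le6n|\rho(j-i)|\le1\quad\text{for all far }i.
\]
Fix also the factors $S_i$, $i<j$, which are part of $\omega$. By \eqref{Blow}, every $\omega$ that can be produced from $Y$ or from $Y^x$ satisfies $B_m-2/u_m\ge\beta_m+1/u_m$ for $m\le n$. In particular $\mathcal D(\omega)\subset\{sx>\beta_n\}$, and a far index $i\in J_m$ with $Y_i\le\beta_m$ is revealed for neither input. Since $\sqrt f$ is Lipschitz with compact support, $H^2(f,f(\cdot-a))\le Ca^2$. Therefore the squared Hellinger distance between the laws of $\omega$ for the two inputs is at most
\[
Cn^2\sum_{m\le n}\ \sum_{i\in J_m\text{ far}}\rho^2(j-i)\,\I(Y_i>\beta_m)
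+2\sum_{m\le n}\ \sum_{i\in J_m\text{ near}}\I\bigl(\max(Y_i,Y_i^x)>t_m-2/u_m\bigr).
\]
We insert this in \eqref{Hj}. The first sum does not depend on $(s,x)$, and $\mu(sx>\beta_n)=2^{-n}\theta_n$. In the second sum we use $\beta_n\ge t_n-7/u_n$. Under $\PP\otimes\mu$, the variable $Y_i$ is independent of $sx$, and $(Y_i^x,sx)$ has the law of $(Y_i,Y_j)$. So by \eqref{two} each near index contributes at most $C2^{-(1+3\gamma)n}$. Finally, $2^{-n}\sum_{j\in J_n,\,j>i}\rho^2(j-i)\le r_n$ for every $i$. Together with \eqref{moments} and H\"older's inequality this yields
\[
\sum_{j\in J_n}\E H_j^2\le Cn^2r_n\sum_{\ell<m\le n}\E(\theta_nN_m)+C2^{-2\gamma n}\le Cn^3r_n+C2^{-2\gamma n}.
\]
The sum over $n>\ell$ is $o(1)$, as required.

\step{Step 3: removing the noise.}
We show that the laws of $(O,X_R)$, where $X_R=(X_k)_{k\in R}$, are also at distance $o(1)$. Fix a value of $O$. As a function of the Gaussian coordinates, its likelihood is proportional to
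\[
\prod_{k\in R}f\bigl(v_k(Z_k-S_kX_k)\bigr)\prod_{i\notin R}w_i(X_i),\qquad
w_i(y)=\int_{-\infty}^{u_m(B_m-S_iy)-1}f(t)\,dt\quad(i\in J_m).
\]
Under $\QQ$, the conditional law of $X_R$ is thus a product measure $\nu$, whose $k$th factor has density proportional to $\varphi(y)f(v_k(Z_k-S_ky))$. On its support, the logarithm of this density has second derivative at most $-\pi^2S_k^2v_k^2/2\le-v_k^2$. By the contraction theorem of Caffarelli (2000), this factor is the image of $N(0,1)$ under a $1/v_k$-Lipschitz map. The standard Gaussian measure satisfies $E|\psi-E\psi|\le\sqrt{\pi/2}\,E|\nabla\psi|$ in every dimension, where $|\cdot|$ is the Euclidean norm (Pisier (1986)). With $V=\mathrm{diag}(v_k)_{k\in R}$, it follows that every positive $C^1$ probability density $\Psi$ with respect to $\nu$ satisfies
\begin{equation}\label{poincare}
\int|\Psi-1|\,d\nu\le2\int|V^{-1}\nabla\ln\Psi|\,\Psi\,d\nu .
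\end{equation}
Let $\Sigma=(\rho(k-i))_{k,i\in R}$. Under $\PP$, the conditional law of $X_R$ has the density
\[
\Psi(y)=\text{const}\cdot\exp\bigl(-\tfrac12y^\top(\Sigma^{-1}-\mathrm{Id})y\bigr)\,
\E\Bigl[\prod_{i\notin R}w_i(X_i)\Bigm|X_R=y\Bigr],
\]
where $R$ and the functions $w_i$ are held fixed in the expectation. Put $\xi_i=X_i/v_i$ for $i\in R$, and $\xi_i=w_i'(X_i)/(v_iw_i(X_i))$ for $i\notin R$. Gaussian regression on $X_R$ and differentiation give
\begin{equation}\label{grad}
\bigl(\Sigma\nabla\ln\Psi(X_R)\bigr)_k=\E\Bigl[\sum_{i\ne k}\rho(k-i)v_i\xi_i\Bigm|O,X_R\Bigr],\qquad k\in R.
\end{equation}

For $i\in J_m$ let $\eta_i=\I(Y_i>t_m-2/u_m)$, so that $\eta_i=1$ for $i\in R$. Grouping pairs by the block $J_n$ of the larger index and using \eqref{two}, we get
\[
\Theta:=\sum_{k\ne i}v_k^{-2}v_i^5\rho^2(k-i)\,\E(\eta_k\eta_i)
\le C\sum_{n>\ell}\bigl(n^{5/2}r_n\ln^5n+n^32^{-2\gamma n}\bigr)=o(1).
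\]
Let $\mathcal G$ be the event that $Z_k\le2v_k$ for all $k\in R$ and that $V^{-1}(\Sigma-\mathrm{Id})V$ has Hilbert--Schmidt norm at most $1/2$. It is determined by $O$, and $\PP(\mathcal G^c)\le4\Theta+o(1)=o(1)$. On $\mathcal G$ the matrix $V^{-1}\Sigma^{-1}V$ has operator norm at most 2. So \eqref{grad} and the Cauchy--Schwarz inequality give $|V^{-1}\nabla\ln\Psi(X_R)|\le2\,\E[\sqrt{\Xi_1\Xi_2}\mid O,X_R]$ on $\mathcal G$, where
\[
\Xi_1=\sum_iv_i^{-3}\xi_i^2,\qquad \Xi_2=\sum_{k\ne i}\eta_kv_k^{-2}v_i^5\rho^2(k-i)\,\xi_i^2 .
\]
On $\mathcal G$ we have $|\xi_i|\le5$ for $i\in R$. Given all $(S_k,X_k)$ and the noise before time $i$, the event $\{i\notin R\}$ has probability $w_i(X_i)$. Moreover $w_i'(X_i)^2\le Cv_i^2\eta_iw_i(X_i)$, because $f(t)^2\le C\int_{-\infty}^tf$. Hence the conditional expectation of $\xi_i^2\I_{\mathcal G}$ given all $(S_k,X_k)$ is at most $C\eta_i$, and
\[
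\E(\Xi_1\I_{\mathcal G})\le C\sum_{m>\ell}m^{-3/2}\ln^2m=o(1),\qquad \E(\Xi_2\I_{\mathcal G})\le C\Theta=o(1).
\]
By \eqref{poincare}, the expected distance between the two conditional laws of $X_R$ is $o(1)$. Together with Step 2 this proves the claim.

\step{Step 4: the coupling.}
The bounds are uniform in $\ell'$, so they hold for $\ell'=\infty$. Let $M_k^W=\max_{i\in W,\,i\le k}Y_i$. By \eqref{reveal}, the variables $\max(M_k^W,t_m)$, $k\in J_m$, are functions of $(O,X_R)$. Under $\QQ$, almost surely $M_k^W>t_m$ for all $k\in J_m$ and all large $m$, since $\sum_m\exp(-c\ln^2m)<\infty$. Under both measures $M_k^W=M_k^*$ for large $k$, by \eqref{rough}. Thus the distance between the two laws of $((S_i)_{i\ge1},(M_k^*)_{k\ge N})$ has an upper limit as $N\to\infty$ that is $o(1)$. Since $\ell$ is arbitrary, this distance tends to 0.

By the maximal coupling theorem (Goldstein (1979); Thorisson (2000), Chapter 4), two random sequences in a Polish space can be coupled to agree eventually, almost surely, whenever the distance between their laws from time $N$ on tends to 0. We apply this to $k\mapsto((S_i)_{i\ge1},M_k^*)$, and then sample the two Gaussian sequences from their conditional laws. \QED

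\proofof{Theorem \ref{main} ii)} Suppose that $\sum_nn^3r_n=\infty$ but that $\PP$ and $\QQ$ are not singular on $\mathcal T=\sigma(M_k^*,k\ge N)$. Fix small $\ve,h\in(0,1)$. The constants $C,c$ do not depend on them, and $o(1)$ refers to $\ell\to\infty$ with $\ve,h$ fixed.

Put $\nu_n=n-\ell$, and let $\ell'$ be the least integer with $\sum_{\ell<n\le\ell'}\nu_nn^2r_n\ge h$. The first term of this sum is $o(1)$. By Lemma \ref{wiener}, each further term is at most 32 times its predecessor. Hence, for large $\ell$,
\begin{equation}\label{window}
h\le\sum_n\nu_nn^2r_n\le33h,\qquad \sum_nn^2r_n=o(1).
\end{equation}
Here and below block indices range over $(\ell,\ell']$. The second relation holds because the sum is at most $K\sup_{n>\ell}n^2r_n+33h/K$ for every $K$.

\step{Step 1: a binary sample drawn from the maxima.}
Define $z_m$ by $2^m\OG(z_m)=\ve$. For all $k\ge1$, let $y_{m,k}$ be $u_m(Y_k-z_m)$ truncated to $[-1,1]$, and let $\eta_{m,k}=\I(Y_k>z_m-2/u_m)$. For $i\in J_m$ put
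\[
g_i=\tfrac12(y_{m,i})_+^2,\quad p_i=\E g_i,\quad
\chi_i=\sin^2\Bigl(\frac\pi2\bigl(\max_{1\le k<i}y_{m,k}\bigr)_-\Bigr),\quad
\pi_i=\chi_ig_i+(1-\chi_i)p_i .
\]
Let $\zeta_i=\I(U_i\le\pi_i)$, where the $U_i$ are iid uniform on $[0,1]$. By \eqref{mda}, $c\ve2^{-m}\le p_i\le\ve2^{-m-1}$ and $\E\eta_{m,k}\le C\ve2^{-m}$. The product $\chi_ig_i$ vanishes unless $i$ is the first index with $Y_i>z_m$. Consequently $\pi_i$ is a function of $(M_{i-1}^*,M_i^*)$, and $\sum_{i\in J_m}\pi_i\le1$. Under $\QQ$ the conditional mean of $\pi_i$ given the past is $p_i$, so the $\zeta_i$ are independent Bernoulli variables with means $p_i$.

Let primes denote quantities computed from a second input sequence $Y'$, with the same $p_i$ and $U_i$. Given $j\le\infty$, put $\Delta_m=\max\{|y'_{m,k}-y_{m,k}|:k<\min(j,2^{m+1})\}$. Note that $\sqrt{\pi_i}$ is the length of the vector $(\sqrt{\chi_ig_i},\sqrt{(1-\chi_i)p_i})$. For $i\in J_m$, $i<j$, the second coordinate changes by at most $C\sqrt{p_i}\Delta_m$. The first changes by at most $C\Delta_m$, and it changes for at most two such $i$. With \eqref{bern}, for fixed inputs,
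\begin{equation}\label{channel}
H^2\bigl(\text{law of }(\zeta_i)_{i<j},\ \text{law of }(\zeta_i')_{i<j}\bigr)\le C\sum_{m:\ 2^m<j}\Delta_m^2 .
\end{equation}

\step{Step 2: the laws $\PP^\zeta$ and $\QQ^\zeta$ of $\zeta=(\zeta_i)$ satisfy $\|\PP^\zeta-\QQ^\zeta\|=o(1)$.}
Fix $K$. Resample $(S_i,X_i)_{i\le K}$, keeping the other factors and the residuals of the regression of the $X_k$ on $X_1,\dots,X_K$. The resulting sequence $Y'$ has the law of $Y$ and is independent of $(S_i,X_i)_{i\le K}$. With $\varrho_k=\sum_{i\le K}|\rho(k-i)|$ and a finite random variable $\Gamma$ not depending on $\ell$, we have for $j=\infty$
\[
\sum_m\Delta_m^2\le\Gamma\sum_mu_m^2\sum_{k<2^{m+1}}\varrho_k^2(\eta_{m,k}+\eta'_{m,k}).
\]
The double sum has mean $O(\sum_mmr_m)=o(1)$. By \eqref{channel},
\[
\sup_A\bigl|\E[\psi\,\I(\zeta\in A)]-\E\psi\cdot\PP^\zeta(A)\bigr|=o(1)
\]
for every bounded function $\psi$ of $(S_i,X_i)_{i\le K}$. By approximation in $L^1$, this extends to all bounded functions of $(S_i,X_i)_{i\ge1}$. The same argument applies under $\QQ$.

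The minimum of the restrictions of $\PP$ and $\QQ$ to $\mathcal T$ has mass $a>0$, and it has densities $\psi,\tilde\psi\le1$ with respect to them. For large $\ell$ all $\pi_i$ are $\mathcal T$-measurable, so $\E[\psi\,\I(\zeta\in A)]=\E_\QQ[\tilde\psi\,\I(\zeta\in A)]$ for all $A$. Hence $a\|\PP^\zeta-\QQ^\zeta\|=o(1)$.

\step{Step 3: conditional intensities.}
Define $\lambda_j$ by $\PP(\zeta_j=1\mid\zeta_i,i<j)=p_j\lambda_j$, and put $K_j=(\sqrt{\lambda_j}-1)^2$ and $\KK=\sum_jp_jK_j$. Both laws of $\zeta$ charge every configuration, and $\KK\le\mathcal H$. We claim that
\begin{equation}\label{K}
\KK\to0\text{ in probability},\qquad \E\KK\le Ch\ \text{ for large }\ell.
\end{equation}
The first statement follows from Step 2 and Lemma \ref{hell}.

For the second, fix $j\in J_n$. Let $x$ be an independent random variable with density $\E[g_j\mid X_j=x]\varphi(x)/p_j$. From now on, primes refer to the input $Y_k'=S_kX_k^x$, $1\le k<j$, with $X^x$ as in \eqref{shift}; they depend on $j$. Since $\pi_j-p_j=\chi_j(g_j-p_j)$, every function $\psi$ of $(\zeta_i)_{i<j}$ satisfies
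\begin{equation}\label{key}
\E[(\lambda_j-1)\psi]=\E[\chi_j'\psi']-\E[\chi_j\psi].
\end{equation}
Let $\psi$ be the indicator of one configuration, and write $t=\E\psi$, $s=\E[\chi_j\psi]\le t$ and $s'=\E[\chi_j'\psi']$. Then $\E[K_j\psi]=(\sqrt{t-s+s'}-\sqrt t)^2\le(\sqrt{s'}-\sqrt s)^2$. We sum over all configurations and use joint convexity, \eqref{channel} and $|\sqrt{\chi_j'}-\sqrt{\chi_j}|\le C\Delta_n$. This gives
\begin{equation}\label{Kj}
\E K_j\le C\sum_{m\le n}\E\Delta_m^2 .
\end{equation}
The event $\Omega_j=\{|X_j|\le u_n/4,\ x\le3u_n\}$ satisfies $\PP(\Omega_j^c)\le2^{-3\gamma n}$ for large $\ell$. As $x>z_n$, we have $u_n/2\le x-X_j\le4u_n$ on $\Omega_j$. Put $\alpha_{kj}=n\rho(j-k)$. For far $k$ and $m\le n$ we have $|\alpha_{kj}|\le\delta$, and
\begin{equation}\label{move}
|y'_{m,k}-y_{m,k}|\le6|\alpha_{kj}|\,\eta_{m,k}\quad\text{on }\Omega_j .
\end{equation}
A near index $k$ affects $\Delta_m$ only if $m\ge n-1$ and $\eta_{m,k}+\eta'_{m,k}>0$. For such $m$, \eqref{two} gives $\E\eta'_{m,k}\le\PP(\eta_{m,k}=1,Y_j>z_n)/p_j\le C\ve^{-1}2^{-3\gamma n}$. Write $\langle\cdot\rangle$ for the average over $j\in J_n$. We conclude that, for large $\ell$,
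\begin{equation}\label{Delta}
\langle\E\Delta_m^2\rangle\le Cn^2r_n+2^{-\gamma n},\qquad m\le n.
\end{equation}
Now \eqref{Kj} and \eqref{window} complete the proof of \eqref{K}.

\step{Step 4: a linear predictor of $\lambda_j-1$.}
Put $s_n^2=n^22^{-n}\sum_{k\in J_n}\rho^2(k)$, so that $s_n^2\le\min(\delta^2,n^2r_n)$. Call $n$ \emph{active} if $s_n^2>\delta2^{-\nu_n/4}$. This forces $2^{-\nu_n/4}<\delta$, so $\nu_n$ is large. The identity $r_n=2^{\ell-n}r_\ell+\sum_{\ell<m\le n}2^{m-n}s_m^2/m^2$ shows that $\sum_n\nu_nn^2r_n\le C\ell^2r_\ell+C\sum_n\nu_ns_n^2$. The inactive $n$ contribute at most $C\delta$ to the last sum. Hence, for large $\ell$,
\begin{equation}\label{active}
ch\le\sum_{n\text{ active}}\nu_ns_n^2\le Ch.
\end{equation}
From now on $n$ is active and $j\in J_n$, and sums over $j$ run over such indices; $\KK$ keeps its meaning. Let
\[
I_n=\{m:\ n-\nu_n/2<m\le n-\nu_n/4\}.
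\]
If $m\in I_n$ and $k<2^{m+1}$, then $m>n/2$ and $k$ is far from every $j\in J_n$. Moreover $|\langle\alpha_{kj}^2\rangle-s_n^2|\le k2^{-n}\delta^2\le2\delta s_n^2$, so
\begin{equation}\label{flat}
s_n^2/2\le\langle\alpha_{kj}^2\rangle\le2s_n^2 .
\end{equation}
Define
\[
L_j=\sum_{m\in I_n}\sum_{i\in J_m}\alpha_{ij}(\zeta_i-p_i),\qquad
\sigma_j^2=\sum_{m\in I_n}2^{-m}\sum_{k<2^{m+1}}\alpha_{kj}^2,\qquad
V_j=\sum_{m\in I_n}\sum_{k<2^{m+1}}\alpha_{kj}^2\eta_{m,k}.
\]
By \eqref{active} and \eqref{flat}, $\sum_jp_j\sigma_j^2\le Ch$. By Lemma \ref{wiener} and \eqref{window}, $\max_j\sigma_j^2\le16\sum_mm^2r_m=o(1)$. We need two facts about the $L_j$. The first is
\begin{equation}\label{close}
\sum_jp_j\,\E(L_j'-L_j)^2=o(1).
\end{equation}
To prove it, let $\Pi_j=\sum_{m\in I_n}\sum_{i\in J_m}|\alpha_{ij}(\pi_i'-\pi_i)|$, which is at most $2n$. Given the two inputs, the variables $\zeta_i'-\zeta_i$ are independent, with mean $\pi_i'-\pi_i$ and second moment $|\pi_i'-\pi_i|$. So $\E(L_j'-L_j)^2\le\E(\delta\Pi_j+\Pi_j^2)$. On $\Omega_j$, the product $\chi_ig_i$ changes for at most two $i\in J_m$, and these have $\eta_{m,i}=1$. By \eqref{move}, the block $J_m$ therefore contributes at most $C\max_{k<2^{m+1}}\alpha_{kj}^2\eta_{m,k}+C\sum_{i\in J_m}p_i\alpha_{ij}^2$ to $\Pi_j$. Thus $\Pi_j\le C(V_j+\sigma_j^2)$ on $\Omega_j$.

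Clearly $\E V_j\le C\sigma_j^2$. Expand $\E V_j^2$ over pairs $(m,k),(m',k')$ with $m\le m'$. By \eqref{two}, the terms with $|k-k'|>2^{\gamma m}$ sum to at most $C\sigma_j^4$, and those with $0<|k-k'|\le2^{\gamma m}$ to at most $C\delta^2\sigma_j^2$. The terms with $k=k'$ also sum to at most $C\delta^2\sigma_j^2$, since $\sum_{m'\ge m}\E\eta_{m',k}\le C2^{-m}$. Hence $\E(L_j'-L_j)^2\le o(1)\sigma_j^2+Cn^22^{-3\gamma n}$, which gives \eqref{close}.

The second fact is that there are random variables $\LL_1,\LL_2\ge0$ with
\begin{equation}\label{UI}
\LL:=\sum_jp_jL_j^2\le\LL_1+\LL_2,\qquad\|\LL_1\|_2\le Ch,\qquad\E\LL_2\le Ch^2.
\end{equation}
Equip $\R^{J_n}$ with the norm $|w|_n=\langle w_j^2\rangle^{1/2}$. For $m\in I_n$ let $D_m=(\sum_{i\in J_m}\alpha_{ij}(\zeta_i-p_i))_{j\in J_n}$, and let $\E_m$ denote conditional expectation given $(\zeta_i)_{i<2^m}$. By \eqref{flat}, $|D_m|_n\le2s_n\sum_{J_m}(\zeta_i+p_i)$. As $\sum_{J_m}\pi_i\le1$, this gives $\E|D_m|_n^4\le Cs_n^4$. Burkholder's inequality for Hilbert space valued martingales now yields
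\[
\Bigl(\E\Bigl|\sum_{m\in I_n}(D_m-\E_mD_m)\Bigr|_n^4\Bigr)^{1/2}\le C\nu_ns_n^2 .
\]
Next, $\E_m\sum_{J_m}p_i\lambda_i=\E_m\sum_{J_m}\pi_i\le1$. By the Cauchy--Schwarz inequality,
\[
|\E_mD_m|_n^2\le4s_n^2\Bigl(\E_m\sum_{i\in J_m}p_i|\lambda_i-1|\Bigr)^2\le Cs_n^2\,\E_m\sum_{i\in J_m}p_iK_i .
\]
So $\E|\sum_{m\in I_n}\E_mD_m|_n^2\le C\nu_ns_n^2\,\E\KK$. Let $\LL_1$ and $\LL_2$ be twice the sums over active $n$ of the squared norms of $\sum_{I_n}(D_m-\E_mD_m)$ and $\sum_{I_n}\E_mD_m$, respectively. Then \eqref{UI} follows from \eqref{K} and \eqref{active}.

We now bound the mean of $T=\sum_jp_j(\lambda_j-1)L_j$ from both sides.

\step{Step 5: $\E T\le Ch^{3/2}+o(1)$.}
Put $\tilde L_j=(|L_j|-\sqrt h)_+$. Since $|\lambda_j-1|\le2\sqrt{K_j}+K_j$ and $K_j\le1+\lambda_j$,
\begin{equation}\label{Tsplit}
|T|\le2\sqrt{\KK\LL}+\sqrt h\,\KK+\Bigl(\KK\sum_jp_j(1+\lambda_j)\tilde L_j^2\Bigr)^{1/2}.
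\end{equation}
By \eqref{K}, $\E\KK^{2/3}=o(1)$. So H\"older's inequality and \eqref{UI} give $\E\sqrt{\KK\LL_1}=o(1)$ and $\E\sqrt{\KK\LL_2}\le Ch^{3/2}$. The second term of \eqref{Tsplit} has mean at most $Ch^{3/2}$.

For the third term, let $\tilde\LL=\sum_jp_j\tilde L_j^2\le\LL$. By independence under $\QQ$,
\[
\E_\QQ\tilde\LL\le h^{-1}\sum_jp_j\E_\QQ L_j^4\le Ch^{-1}\sum_jp_j(\sigma_j^4+\delta^2\sigma_j^2)=o(1).
\]
By Step 2, $\tilde\LL\to0$ in $\PP$-probability. Since $\tilde\LL\le\min(\tilde\LL,\LL_1)+\LL_2$, we get $\E\tilde\LL\le Ch^2+o(1)$ from \eqref{UI}. By \eqref{key},
\[
\E(\lambda_j\tilde L_j^2)\le\E\tilde L_j^2+\E(\tilde L_j')^2\le3\,\E\tilde L_j^2+2\,\E(L_j'-L_j)^2 .
\]
In view of \eqref{close} and \eqref{K}, the third term has mean at most $Ch^{3/2}+o(1)$.

\step{Step 6: $\E T\ge c\ve^2h-o(1)$ if $\ve$ is small enough.}
By \eqref{key},
\[
\E T=\sum_jp_j\,\E[(\chi_j'-\chi_j)L_j']+\sum_jp_j\sum_{m\in I_n}\sum_{i\in J_m}\E[\chi_j\alpha_{ij}(\pi_i'-\pi_i)].
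\]
The first sum is $o(1)$. Indeed, $\sum_jp_j\E(\chi_j'-\chi_j)^2=o(1)$ by \eqref{Delta} and \eqref{window}, while $\sum_jp_j\E(L_j')^2$ is bounded by \eqref{close} and \eqref{UI}. In the second sum write
\[
\pi_i'-\pi_i=\chi_i'(g_i'-g_i)+(\chi_i'-\chi_i)(g_i-p_i).
\]
On $\Omega_j$, the shift $u_m(Y_i'-Y_i)$ has the sign of $\alpha_{ij}$, and its modulus lies between $c|\alpha_{ij}|$ and $6\delta$. So $\alpha_{ij}\chi_i'(g_i'-g_i)\ge0$ on $\Omega_j$. This quantity is at least $c\alpha_{ij}^2$ if in addition the event
\[
A_{ij}=\{1/3\le y_{m,i}\le2/3\}\cap\{\eta_{m,k}=0\text{ for all }k<i\}\cap\{\eta_{n,k}=0\text{ for all }k<j\}
\]
occurs, since then $\chi_i'=\chi_j=1$. With \eqref{move} we obtain on $\Omega_j$
\begin{equation}\label{lower}
\chi_j\alpha_{ij}(\pi_i'-\pi_i)\ge c\,\alpha_{ij}^2\I_{A_{ij}}-C\sum_{k<i}|\alpha_{ij}\alpha_{kj}|\,\eta_{m,k}(\eta_{m,i}+p_i).
\end{equation}
Splitting at $|k-i|=2^{\gamma m}$ and using \eqref{two}, we have for $m'\in\{m,n\}$ and large $\ell$
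\[
\sum_{k<2^{m'+1},\ k\ne i}\E(\eta_{m,i}\eta_{m',k})\le C\ve^22^{-m}.
\]
Also $\E\eta_{n,i}\le C\delta2^{-m}$. Hence \eqref{mda} gives $\PP(A_{ij})\ge(c\ve-C\ve^2)2^{-m}$ for large $\ell$. By \eqref{flat}, $\langle\alpha_{ij}^2\rangle\ge s_n^2/2$ and $\langle|\alpha_{ij}\alpha_{kj}|\rangle\le2s_n^2$. Since $\sum_{i\in J_m}(\pi_i+\pi_i'+\I_{A_{ij}})\le3$, the event $\Omega_j^c$ costs at most $C2^{-3\gamma n}$. Thus \eqref{lower} yields
\[
\Bigl\langle\sum_{i\in J_m}\E[\chi_j\alpha_{ij}(\pi_i'-\pi_i)]\Bigr\rangle\ge(c\ve-C\ve^2)s_n^2-C2^{-3\gamma n},\qquad m\in I_n .
\]
Fix $\ve$ so small that $C\ve^2\le c\ve/2$. We have $|I_n|\ge\nu_n/5$, and $p_j\ge c\ve2^{-n}$ is constant on $J_n$. So the claim of this step follows from \eqref{active}.

Steps 5 and 6 give $c\ve^2h\le Ch^{3/2}$, which is false for small $h$. This contradiction proves the singularity. Finally, if a coupling had $M_n^*=\hat M_n^*$ for all $n\ge N$ with positive probability, the two laws on $\mathcal T$ would not be singular. \QED

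\proofof{Corollary \ref{records}} Under \eqref{coupling}, $\mathcal N_n$ differs by an almost surely bounded amount from the number of records of an iid sequence with continuous distribution function. For the latter, both statements are due to R\'enyi (1962). \QED

\proofof{Theorem \ref{thaslt}} i) Fix $x$, and let $T_i=-\ln\OG(Y_i)$, which is a standard exponential variable. Put $\mathcal C=\bigcup_i[\ln i,T_i-x)$. For $\ln k\le t<\ln(k+1)$ we have $t\notin\mathcal C$ if and only if $-\ln\OG(M_k^*)\le t+x$. Also $-\ln\OG(a_kx+b_k)=\ln k+x+o(1)$. By monotonicity in $x$ and continuity of $\Lambda$, it suffices to show that $\mathcal C$ almost surely has asymptotic density $p=1-\Lambda(x)$.

Fix $D\ge1$. Let the $q$th block consist of the $i$ with $qD\le\ln i<(q+1)D$, and let $\mathcal C_q$ be the union of the corresponding intervals. Let $f_q^-$ and $f_q^+$ be the Lebesgue measures of the parts of $\mathcal C_q$ below $(q+1)D$ and below $(q+1)D+3\ln q$, respectively. By the Borel--Cantelli lemma, $f_q^+=|\mathcal C_q|$ for all large $q$. Hence, almost surely,
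\begin{equation}\label{sandwich}
\sum_{1\le q<Q}f_q^-\le|\mathcal C\cap[0,QD)|\le\sum_{1\le q<Q}f_q^++O(1).
\end{equation}
By \eqref{compare}, $\PP(qD+s\notin\mathcal C_q)\to\exp(-e^{-x}(1-e^{-s}))$ for $0<s<D$. For $s\ge D$ the union bound gives $\PP(qD+s\in\mathcal C_q)\le e^{D-s-x}$. Therefore
\begin{equation}\label{means}
\liminf_{q\to\infty}\E f_q^-\ge Dp-e^{-x},\qquad\limsup_{q\to\infty}\E f_q^+\le Dp+e^{-x}.
\end{equation}
By \eqref{mda}, these bounds persist if all $X_i$ in the $q$th block are shifted by a number that is $o(q^{-1/2})$.

Fix $\eta\in(0,1)$, and let $\mathcal Q$ be the set of even integers, or the set of odd integers, in $[Q,(1+\eta)Q)$. Correlations between different blocks of $\mathcal Q$ are at most $\kappa^2$, for some $\kappa>0$ with $\kappa^2=o(1/(Q\ln\ln Q))$. Let $\xi,\xi_q$ be independent $N(0,1)$ variables. Let $\tilde X$ have independent blocks, each distributed as the corresponding block of $X$. For $i$ in the $q$th block put $X_i^{(1)}=X_i+\kappa\xi_q$ and $X_i^{(2)}=\tilde X_i+\kappa\xi$. These two vectors have equal covariances within blocks, and between blocks the second has the larger ones.

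Let $\bar f(X)$ be the average of $f_q^+$ over $q\in\mathcal Q$, viewed as a function of the Gaussian coordinates. Given the factors, each $f_q^+$ is a bounded non-decreasing function of its own block. If $\psi$ is convex then, after smoothing $\psi$ and each $f_q^+$, the mixed derivatives of $\psi(\bar f)$ in coordinates from different blocks are non-negative. Gaussian interpolation (Kahane (1986)) thus gives
\[
\E\psi\bigl(\bar f(X^{(1)}+\tau)\bigr)\le\E\psi\bigl(\bar f(X^{(2)}+\tau)\bigr),\qquad\tau\in\R.
\]
Take $\tau=3\kappa\sqrt{\ln\ln Q}=o(Q^{-1/2})$, $\mu=\E\bar f(X+2\tau)$ and $\psi(y)=(y-\mu)_+$. We have $\PP(\kappa|\xi|>\tau)\le(\ln Q)^{-4}$ and $0\le f_q^+=O(\ln Q)$. By monotonicity, and then by the independence of the blocks of $\tilde X$,
\begin{align*}
\E\psi(\bar f(X))&\le\E\psi\bigl(\bar f(X^{(1)}+\tau)\bigr)+O((\ln Q)^{-3})\\
&\le\E\psi\bigl(\bar f(\tilde X+2\tau)\bigr)+O((\ln Q)^{-3})
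=O\bigl(Q^{-1/2}\ln Q+(\ln Q)^{-3}\bigr).
\end{align*}
This is summable along $Q=(1+\eta)^l$, $l\to\infty$. By \eqref{means}, almost surely $\limsup\bar f(X)\le Dp+e^{-x}$ along this sequence. The same argument with $f_q^-$, the shift $-\tau$ and $\psi(y)=(\mu-y)_+$ bounds the lower limit of the averages of $f_q^-$ from below by $Dp-e^{-x}$. We insert these bounds in \eqref{sandwich}, use $f_q^\pm\ge0$ between consecutive powers of $1+\eta$, and let $\eta\to0$. The lower and upper densities of $\mathcal C$ are then within $e^{-x}/D$ of $p$. Since $D$ is arbitrary, i) follows.

ii) For $l\ge2$ put $w_l=1/(2^l\ln l)$ and $L_l=\exp(3\cdot2^l)$, so that $w=\sum_lw_l<1$. Let $(\xi_i^{(l)})_{i\ge0}$ be independent standard stationary Gaussian sequences with correlation functions $e^{-|k|/L_l}$. With independent $N(0,1)$ variables $\xi_i$ set
\[
X_i=\sqrt{1-w}\,\xi_i+\sum_{l\ge2}\sqrt{w_l}\,\xi_i^{(l)}.
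\]
For $L_l\le n<L_{l+1}$ we have $0\le\rho(n)\le2w_l+e^{-\sqrt n}$. Hence $\rho(n)\ln n\,\ln\ln\ln n=O(1)$.

The variable $\xi_0^{(l)}$ is independent of the residuals $\xi_i^{(l)}-e^{-i/L_l}\xi_0^{(l)}$. For every perfect square $l$, change its sign and keep the residuals. This produces a sequence $X'$ with the law of $X$, and
\[
X_i-X_i'=2\sum_{l\text{ square}}\sqrt{w_l}\,e^{-i/L_l}\xi_0^{(l)} .
\]
By the Borel--Cantelli lemmas, almost surely $|\xi_0^{(l)}|\le2\sqrt{\ln l}$ for all large $l$, and $\xi_0^{(l)}\ge\frac12\sqrt{\ln l}$ for infinitely many squares $l$. Take such a large square $l$, and let $2^{l-1}\le\ln i\le2^{l+1}$. The $l$th term contributes at least $(1-o(1))2^{-l/2}$ to $X_i-X_i'$. The smaller squares contribute $O(e^{-\sqrt i})$. The larger squares exceed $l+2\sqrt l$, so they contribute $o(2^{-l/2})$. With the same factors $S_i\ge1/2$ for both sequences, we get $Y_i-Y_i'\ge2^{-l/2}/4$.

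Let $M_k'=\max_{i\le k}Y_i'$ and $2^l\le\ln k\le2^{l+1}$. By \eqref{rough}, $M_k'$ is attained at an index with $\ln i\ge2^{l-1}$. Hence $M_k^*\ge M_k'+a_k/4$ for all these $k$. If \eqref{aslt} held at both $x$ and $x-1/4$, then logarithmic averaging over these ranges of $k$ would give $\Lambda(x)\le\Lambda(x-1/4)$, which is false. \QED

\end{document}
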